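# The Limits of Maximum Item Value Predictions: Tight PROP$k$ Bounds for Online Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online allocation of indivisible chores to $n$ agents with additive costs, against an adaptive adversary. For goods, Neoh and Teh showed that a prediction of each agent's maximum item value gives a constant approximation to PROP1. We prove that this theorem does not extend to chores, and we find the best possible factor, including its leading constant, as $n\to\infty$.

First, with exact predictions of the maximum cost, the optimal PROP1 factor is $(1+o(1))\ln\ln n$. For every fixed $k$, the optimal PROP$k$ factor is $(1+o(1))\ln^{(k+1)}n$, where $\ln^{(j)}$ is the $j$-fold logarithm. The matching algorithm is deterministic and handles any number of chores. A constant factor requires removing at least $\log^*n-O(1)$ chores.

Second, suppose the predictions may overestimate by a known factor $\eta$, bounded by a tower of exponentials in $n$ of fixed height. The optimal factor is then $(1+o(1))\ln^{(k)}\min\{n,\ln(n\eta)\}$.

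Third, without predictions, the optimal factor is $(1+o(1))\ln^{(k)}n$ whenever the number of chores lies between $n\ln n$ and such a tower. In this range, exact predictions are worth as much as one additional removed chore.

## 1 Introduction

Service requests, shifts and maintenance jobs often have to be assigned as they appear, to people who find them burdensome in different degrees. *Online fair division* models this situation. Items arrive in sequence, each assignment is final, and the allocation should be fair when the sequence ends.

A basic target is *proportionality up to $k$ items* (PROP$k$). For chores, an allocation is $\lambda$-PROP$k$ if every agent, after discarding $k$ of her chores, bears at most $\lambda$ times her proportional share. Every allocation meets this requirement with $\lambda=n$.

Neoh and Teh [NT26] showed that an adaptive adversary defeats every nontrivial PROP$k$ guarantee when nothing is known about the future. No positive factor is possible for goods, and no factor below $n$ is possible for chores. Their bound on the length of the hard instance for chores exponentiates once per agent.

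For goods, they also showed that one number per agent removes the obstacle. Given *maximum item value* (MIV) predictions, their algorithm is $19/30$-PROP1 for every $n$, where Choo et al. [CFK+26] had obtained $1/n$. They give no corresponding algorithm for chores.

This raises three questions about the reach of their results:

1. Do exact MIV predictions give a constant PROP1 factor for chores, or at least a constant PROP$k$ factor for some fixed $k$?
2. How does the best factor for chores depend on the prediction error?
3. How much of their impossibility for chores survives on instances of polynomial or exponential length?

We give asymptotically tight answers to all three.

### 1.1 Our Contributions

Unless stated otherwise, $k$ is fixed and $n\to\infty$. The upper bounds are deterministic. The lower bounds use an adaptive adversary and also apply to randomized algorithms. Corollary 4.7 collects the tight bounds.

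**1. Exact predictions: no constant factor (Sections 3 and 4).** The optimal PROP$k$ factor is $(1+o(1))\ln^{(k+1)}n$. Each further removed chore therefore takes one more logarithm, and no fixed $k$ gives a constant. The lower bound is uniform in $k$ and shows that a constant factor needs $k\ge\log^*n-O(1)$. For PROP1 it uses at most $2n+1$ chores.

Maximin share (MMS) lower bounds cannot explain this growth, because the same predictions give a constant MMS factor for chores (Remark 4.8). For goods the situation is reversed: PROP1 has a constant factor, while MMS has no positive factor [CFK+26, NT26].

**2. The dependence on prediction error.** Suppose the predictions overestimate by at most a known factor $\eta$, bounded by a tower in $n$ of fixed height. The optimal factor is $(1+o(1))\ln^{(k)}\min\{n,\ln(n\eta)\}$. An error polynomial in $n$ does not change the leading term.

**3. No predictions: the limit of short hard instances.** For horizons between $n\ln n$ and any tower in $n$ of fixed height, the optimal factor is $(1+o(1))\ln^{(k)}n$. So the factor-$n$ impossibility of [NT26, Theorem B.3] cannot be obtained from instances of such length.

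Our adversary gives one agent $k+1$ chores that all remain large relative to her total cost. Our algorithm exploits the fact that large chores make this total grow, so an old large chore eventually becomes harmless. Timers record when this has happened. The main step is a priority rule under which the agents blocked by different timers largely coincide. This is what gives the leading constant one.

### 1.2 Related Work

**Online chores.** Zhou et al. [ZBW23] obtain a constant MMS factor when total costs are known, and Chen and Tan [CT26] obtain exact PROP1 under that assumption. Without such information, Seddighin and Seddighin [SS25] and Song et al. [STWZ25] rule out MMS factors below $n$, and [NT26] does the same for PROP$k$. We borrow geometrically growing costs from these constructions. Their recursion is over the agents, while ours is over the removed chores.

Song et al. also give an MMS algorithm whose factor is logarithmic in the largest ratio between an agent's costs. Such a guarantee does not imply a comparable PROP$k$ guarantee, since one chore can make the maximin share far larger than the proportional share. We are not aware of earlier tight PROP$k$ bounds in the settings studied here.

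**Goods and other models.** Du and Sun [DS26], independently of [NT26], obtain $1/2$-PROP1 for goods with MIV predictions. They also give horizon-dependent bounds without predictions. Mixed manna with predictions, including known totals, is studied in [MM27]. Biburger et al. [BMS26] find the optimal order of the PROP1 factor for chores under eligibility constraints, which our model does not have.

**Borrowed tools.** For small chores we use the rounding and greedy pressure rule of [STWZ25], a relative of the greedy carpool rule [FW83, CNP+11]. For the smallest chores we adapt the reciprocal potential used for goods in [NT26, DS26]. We prove the versions we need in Appendix A. Our counting of timers is in the spirit of cup games [DS87].

## 2 Preliminaries

There are $n\ge2$ agents and a sequence of chores $G=\{g_1,\dots,g_m\}$. We call $m$ the *horizon* and write $G^t:=\{g_1,\dots,g_t\}$. Agent $i$ has a nonnegative additive cost function $c_i$ and *proportional share* $\mu_i:=c_i(G)/n$. An allocation $(A_1,\dots,A_n)$ is a partition of $G$.

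**Definition 2.1 ($\lambda$-PROP$k$).** An allocation is $\lambda$-PROP$k$ if each agent $i$ has a set $S_i\subseteq A_i$ with $|S_i|\le k$ and $c_i(A_i\setminus S_i)\le\lambda\mu_i$.

**Online algorithms and adversaries.** On the arrival of $g_t$, the algorithm learns its $n$ costs and gives it permanently to one agent. An adaptive adversary sees all earlier recipients before it chooses the next cost vector or stops. The *optimal factor* is the infimum of the values $\lambda$ for which some deterministic algorithm always returns a $\lambda$-PROP$k$ allocation.

**MIV predictions.** In the setting *with predictions*, the algorithm is first given $\eta\ge1$ and numbers $p_i$ such that
$$p_i/\eta\le\max_{g\in G}c_i(g)\le p_i .$$
Exact predictions have $\eta=1$. In the terminology of [CFK+26, NT26], the one-sided error is $1-1/\eta$.

**The target factor.** Write $\ln^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, and $\log^*x$ for the least $j$ with $\ln^{(j)}x\le1$. To treat both settings together, define
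$$
\Lambda:=\begin{cases}\min\{n,\ln(n\eta)\}&\text{with predictions},\\ n&\text{without predictions},\end{cases}
\qquad L:=\ln^{(k)}\Lambda .
$$
Since $\Lambda\ge\ln n$, for fixed $k$ we have $L\to\infty$ as $n\to\infty$, uniformly in $\eta$.

## 3 A PROP$k$ Lower Bound from Few Chores

We first show that no algorithm does substantially better than $L$. In this section $k$ may depend on $n$.

**Theorem 3.1.** *Let $\varepsilon\in(0,1/4]$ and $q:=\lceil2/\varepsilon\rceil$. Suppose that $k\ge1$, that $L\ge3$, and that $\varepsilon^2L\ge\ln(8qL)$. In either setting, there is an adaptive adversary that presents at most $2q^{k-1}n+1$ chores and such that, for every sequence of recipients, the final allocation is not $(1-2\varepsilon)L$-PROP$k$.*

The idea is easiest to see for $k=1$ and exact predictions. Suppose each new chore costs an agent $b/n$ times her current total. Over $n$ steps her total grows by about $e^b$, so the prediction permits $b$ of order $\ln n$. Once she receives such a chore, we lower her value of $b$ to slightly less than $\ln\ln n$. The chore she holds then stays large for more than $n$ steps. Among $n+1$ chores, some agent must receive two, and she can discard only one. For larger $k$ we nest this construction.

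**Parameters.** Set $T_0:=L$ and $T_d:=e^{T_{d-1}}$, so that $T_k=\Lambda\le n$. We claim that
$$T_d^{\varepsilon^2}\ge8q^dT_{d-1}\qquad(1\le d\le k).\tag{1}$$
Indeed, $x:=T_{d-1}\ge2^{d-1}L\ge dL$, and $(\ln x)/x$ decreases for $x\ge3$. Hence $\ln(8q^dx)/x\le\ln(8qL)/L\le\varepsilon^2$, which is (1).

For $1\le d\le k$, define
$$b_0:=(1-\varepsilon)L,\qquad b_d:=\frac{T_d}{4q^d},\qquad W_d:=q^{d-1}\lceil(1+\varepsilon)n\rceil\le2q^{d-1}n .$$
By (1), we have $b_0\le b_1\le\dots\le b_k\le n$ and $b_0/n\le L/T_1<\varepsilon$.

**The adversary.** If there are predictions, announce $p_i=\eta$ for all $i$. Present an opening chore of cost $1$ for everyone, and ignore its recipient. For each $d\in\{1,\dots,k\}$, split the next $W_k$ positions into consecutive *$d$-windows* of length $W_d$.

Every agent has a *level* in $\{0,\dots,k\}$, initially $k$. At each position, do the following.

1. Present a chore whose cost, for an agent of level $d$, is $b_d/n$ times her total cost for all earlier chores.
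2. If the recipient has level $0$, stop. Otherwise lower her level by one.
3. For each $d$ such that this position ends a $d$-window, raise every level below $d$ to $d$.

A $d$-window begins with all levels at least $d$. Before it ends, step 3 raises no level above $d-1$. This gives the following property.

> **(W)** Within a $d$-window, an agent's level first falls below $d$ when she receives a chore at level $d$. It then stays below $d$ until the window ends.

**Lemma 3.2.** *The adversary stops within the $W_k$ positions.*

*Proof.* Suppose it does not. We show by induction that every $d$-window contains at least $\varepsilon n$ chores received at levels above $d$. For $d=k$ this is a contradiction.

By (W), a $d$-window contains at most $n$ chores received at level $d$. A $1$-window has at least $(1+\varepsilon)n$ chores, and none is received at level $0$. This proves the case $d=1$.

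A $(d+1)$-window consists of $q$ consecutive $d$-windows. It therefore contains at least $q\varepsilon n\ge2n$ chores received above level $d$. At most $n$ of them are received at level $d+1$, which completes the induction. ∎

**Lemma 3.3.** *When the adversary stops, the last recipient $i$ holds $k+1$ chores that each cost her more than $(1-2\varepsilon)L\mu_i$.*

*Proof.* She receives the last chore $x_0$ at level $0$, so
$$\frac{c_i(x_0)}{\mu_i}=\frac{b_0}{1+b_0/n}>\frac{1-\varepsilon}{1+\varepsilon}L\ge(1-2\varepsilon)L .$$

Fix $1\le d\le k$. By (W), she received a chore $x_d$ at level $d$ in the $d$-window containing $x_0$, and her level has been below $d$ since then. Just after $x_d$, her total cost for all chores was
$$c_i(x_d)\left(1+\frac n{b_d}\right)\le\frac{2n\,c_i(x_d)}{b_d}.$$
The later chores multiply this total by at most $\exp(b_{d-1}(W_d-1)/n)$. For $d=1$, the exponent is at most $(1-\varepsilon^2)T_0$. For $d\ge2$, it is at most $T_{d-1}/2$. In both cases the multiplier is at most $T_d^{1-\varepsilon^2}$. By (1),
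$$\frac{c_i(x_d)}{\mu_i}\ge\frac{b_d}{2}\,T_d^{\varepsilon^2-1}=\frac{T_d^{\varepsilon^2}}{8q^d}\ge L .$$
The chores $x_0,\dots,x_k$ are distinct because she received them at different levels. ∎

*Proof of Theorem 3.1.* Lemma 3.2 bounds the number of chores by $W_k+1$. Removing any $k$ chores from the last recipient's bundle leaves one of the chores in Lemma 3.3, so the allocation is not $(1-2\varepsilon)L$-PROP$k$.

It remains to check the predictions. No agent's total exceeds $\exp(b_kW_k/n)\le e^{\Lambda/2}$. Also $b_k\le\Lambda\le e^{\Lambda/2}$. Thus every chore after the opening one costs at most $e^\Lambda/n\le\eta$. The opening chore costs $1$, so every agent's maximum cost lies in $[1,\eta]=[p_i/\eta,p_i]$. ∎

**Randomization and known horizons.** The theorem covers every sequence of recipients, so a randomized algorithm fails with probability one. The adversary may also announce any horizon $m\ge2q^{k-1}n+1$ and complete the sequence with chores of cost zero.

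**Corollary 3.4.** *If an online algorithm with exact MIV predictions guarantees $\lambda$-PROP$k$ for $n$ agents against adaptive adversaries, where $\lambda\ge1$, then $k\ge\log^*n-\log^*\lambda-O(1)$.*

*Proof.* Take $\varepsilon=1/4$. The hypotheses of Theorem 3.1 hold whenever $L\ge L_0$, for an absolute constant $L_0$. Hence $L=\ln^{(k+1)}n$ is either undefined or smaller than $M:=\max\{L_0,2\lambda\}$. In both cases $\log^*n\le k+1+\log^*M$. ∎

## 4 A Matching Deterministic Algorithm

Fix integers $k,r\ge1$ and $\varepsilon\in(0,1/4]$. With predictions, assume $\eta\le\exp^{(r)}(n)$ and allow any horizon. Without predictions, assume $m\le\exp^{(r)}(n)$. In neither case is the algorithm told $m$.

Let $\gamma\in(0,1)$ be a small constant, depending only on $k,r,\varepsilon$, to be chosen in Lemma 4.5. Set $\nu:=\lceil\gamma n\rceil$. Throughout, $n$ is sufficiently large in terms of these constants. In particular, $2\le\nu\le2\gamma n$.

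### 4.1 Measuring the Size of a Chore

With predictions, set $u_i^0:=p_i/(n\eta)$. Without them, set $u_i^0:=0$ and $p_i:=\infty$. For $t\ge1$, define
$$u_i^t:=u_i^0+c_i(G^t),\qquad w_i^t:=\min\{u_i^t/n,\;p_i\}.$$
Both quantities are nondecreasing in $t$. Since $u_i^0\le\mu_i$,
$$w_i^t\le u_i^m/n\le(1+1/n)\mu_i.\tag{2}$$

When $c_i(g_t)>0$, the *size* of $g_t$ for agent $i$ is $a_i^t:=c_i(g_t)/w_i^t$. If $a_i^t>1$, then $w_i^t<p_i$ and so $w_i^t=u_i^t/n$. Consequently,
$$a_i^t>1\quad\Longrightarrow\quad a_i^t\le n\ \text{ and }\ u_i^{t-1}=\left(1-\frac{a_i^t}{n}\right)u_i^t\le e^{-a_i^t/n}u_i^t.\tag{3}$$

Set $\tau_1:=\lceil(1-\varepsilon)n\rceil$, and $\tau_j:=\nu$ for $j\in\{0,\dots,k\}\setminus\{1\}$. Define
$$h_{k+1}:=\frac{2\Lambda}{\gamma^2},\qquad h_j:=\frac n{\tau_j}\ln h_{j+1}\quad(j=k,\dots,0).$$
As $1\le n/\tau_j\le1/\gamma$, downward induction gives $h_j=\Theta(\ln^{(k+1-j)}\Lambda)$. Hence $2\le h_0<\dots<h_{k+1}$, and
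$$h_1\le\frac{L+O(1)}{1-\varepsilon},\qquad h_0=O(\ln L).\tag{4}$$

Finally, let $X_0:=\exp^{(r+1)}(n)$, $X_{j+1}:=\ln X_j$, and $J:=r+k+2$. Then $X_0\ge n\exp^{(r)}(n)$ and $1\le X_J=\ln^{(k+1)}n\le L$. We partition the possible sizes as follows.

| Name | Sizes |
|---|---|
| tiny | $(0,1/X_0]$ |
| small, in $J+1$ ranges | $(1/X_j,1/X_{j+1}]$ for $0\le j<J$, and $(1/X_J,h_0]$ |
| tier $j$, for $0\le j\le k$ | $(h_j,h_{j+1}]$ |
| oversized | $(h_{k+1},\infty)$ |

### 4.2 The Allocation Rule

Small and tiny chores are handled by two balancing lemmas, proved in Appendix A.

**Lemma 4.1.** *Consider $Q$ counters, initially zero. In each step, $\nu$ counters are presented. A smallest presented counter is selected and increased by $1$, and then every presented counter is decreased by $1/\nu$. After every step, all counters lie in $[-Q/\nu,Q/\nu]$.*

**Lemma 4.2.** *Let $2\le\nu\le n$. In each step, $\nu$ of the $n$ agents are presented, each with a number $z_i\in[0,1]$, and one of them must be selected. A deterministic online rule ensures that, for every agent $i$ and at all times,*
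$$\sum_{\text{steps selecting }i}z_i\ \le\ \frac2\nu\sum_{\text{steps presenting }i}z_i+\frac{2n}\nu .$$

For each small range $(\sigma',\sigma]$, let $D:=\lceil\log_2(\sigma/\sigma')\rceil$. The range has its own copy of Lemma 4.1, with $nD$ counters. Counter $(i,l)$, for $0\le l<D$, represents the sizes of agent $i$ that lie in this range and in $(\sigma2^{-l-1},\sigma2^{-l}]$.

**Allocation rule.** Designate $\nu$ *reserve* agents, and call the others *working* agents. Allocate $g_t$ by the first case that applies, resolving free choices by a fixed order.

1. If $g_t$ has cost zero for some agent, give it to her.
2. If it is oversized for at least $\nu$ working agents, give it to a reserve agent not yet used in this case.
3. If at least $\nu$ working agents have sizes in the same small range, present the counters of $\nu$ of them. Give $g_t$ to the owner of the selected counter.
4. If it is tiny for at least $\nu$ working agents, take $\nu$ of them. With predictions, choose among them by Lemma 4.2, with $z_i:=c_i(g_t)/u_i^0$. Without predictions, choose any of them.
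5. Otherwise, run a timer round.

In case 4 with predictions, $c_i(g_t)\le p_i/X_0\le u_i^0$, so indeed $z_i\le1$.

**Timer rounds.** Every working agent has at most one running *timer* for each tier, and initially has none. She is *present* in a round if her size lies in some tier, which we denote by $\ell_i$. Since cases 1–4 do not apply, at most $(J+3)\nu$ working agents are absent.

A present agent is a *candidate* if she has no running timer of tier $\ell_i$. For a candidate $i$, define
$$\operatorname{next}(i):=\min\{j>\ell_i:\ i\text{ has a running timer of tier }j\},$$
where $\min\varnothing=\infty$. The round has three steps.

- Give the chore to a candidate minimizing $\operatorname{next}(i)$.
- For every present agent $i$, each of her running timers of tier at most $\ell_i$ *ticks*. A timer of tier $j$ stops at its $\tau_j$-th tick.
- The recipient $i$ starts a new timer of tier $\ell_i$.

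**Theorem 4.3.** *Under the assumptions of this section, for all $n\ge n_0(k,r,\varepsilon)$, the rule is well defined and returns a $(1+2\varepsilon)L$-PROP$k$ allocation against every adaptive adversary.*

We first show that cases 2 and 5 always have a recipient. We then bound the cost that each case creates.

### 4.3 A Recipient Always Exists

**Lemma 4.4.** *Case 2 occurs at most $\nu$ times.*

*Proof.* If $\Lambda=n$, then $h_{k+1}>n$, and by (3) nothing is oversized. Otherwise there are predictions and $\Lambda=\ln(n\eta)$.

Whenever $g_t$ is oversized for agent $i$, we have $u_i^t\le np_i=n^2\eta\,u_i^0\le e^{2\Lambda}u_i^0$. By (3), each such chore multiplies $u_i$ by at least $e^{h_{k+1}/n}$. So at most $2\Lambda n/h_{k+1}=\gamma^2n$ chores are oversized for her. Summing over the agents, case 2 occurs at most $\gamma^2n^2/\nu\le\nu$ times. ∎

The long timers of tier $1$ can block almost all agents, so we cannot afford to add up separate bounds for the tiers. The priority rule lets us bound their union instead.

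**Lemma 4.5.** *If $\gamma$ is sufficiently small in terms of $k,r,\varepsilon$, then every timer round has a candidate.*

*Proof.* In this proof, hidden constants depend only on $k$ and $r$. Consider a timer round, and assume that all earlier ones had candidates.

Let $B_j$ be the set of agents with a running timer of tier at most $j$. Let $N_j$ be the largest size that $B_j$ has had between rounds so far. Put $B_{-1}:=\varnothing$, $N_{-1}:=0$, and
$$R_j:=N_{j-1}+(J+3)\nu .$$

Call an earlier round a *$j$-round* if its recipient $i$ had $\ell_i\le j<\operatorname{next}(i)$. Every round that starts a timer of tier $j$ is a $j$-round. So is every round that adds an agent to $B_j$, and such a round adds only one agent.

Consider a present agent of $B_j\setminus B_{j-1}$ at the start of a $j$-round. If her tier were below $j$, she would be a candidate with $\operatorname{next}$ equal to $j$, and the rule would have preferred her to the recipient. So her tier is at least $j$. This proves the following.

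> **(T)** In a $j$-round, all but at most $R_j$ members of $B_j$ have a timer of tier $j$ that ticks.

*Tiers $j\ne1$.* Let $F:=\lceil\sqrt\gamma\,n\rceil\le n$. Suppose $N_j>F$, and take a moment at which $|B_j|=N_j$. Consider the last $F$ of the $j$-rounds before that moment. At the start of each, $|B_j|\ge N_j-F$. By (T), these rounds contain at least $F(N_j-F-R_j)$ ticks of tier $j$.

Each timer involved was either running before the first of these rounds or started in one of them. There are at most $n+F\le2n$ such timers, and each ticks at most $\nu$ times. Therefore
$$N_j\le R_j+F+\frac{2n\nu}F=N_{j-1}+O(\sqrt\gamma\,n).\tag{5}$$
This bound also holds if $N_j\le F$. In particular, $N_0$ and $R_1$ are $O(\sqrt\gamma\,n)$.

*Tier $1$.* Let $x:=\lceil\gamma^{1/4}n\rceil$. Suppose $Y>x$ timers of tier $1$ are running at some moment, and consider the $x$ oldest. Each of the other $Y-x$ was started in its own $1$-round, during which those $x$ were running. By (T), at least $x-R_1$ of the oldest timers ticked in each such round. Thus
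$$(Y-x)(x-R_1)\le x\tau_1 .$$
Since $Y\le n$, this gives $Y\le\tau_1+x+nR_1/x$, which also holds if $Y\le x$. Adding the members of $B_0$, we obtain
$$N_1\le\tau_1+O(\gamma^{1/4}n).$$

Now apply (5) for $j=2,\dots,k$. In the current round, the number of agents who are reserves, are absent, or have a running timer is at most
$$\nu+(J+3)\nu+N_k\le(1-\varepsilon)n+O(\gamma^{1/4}n).$$
For sufficiently small $\gamma$, this is less than $n$. Every remaining agent is a candidate. ∎

### 4.4 The Cost of a Bundle

**Lemma 4.6.** *Among the chores that agent $i$ receives in timer rounds, remove the last one, if any, of each tier $1,\dots,k$. The rest cost her at most $(h_1+2k+2)\,u_i^m/n$.*

*Proof.* Suppose she receives chores of tier $j$ at times $t_1<\dots<t_s$. For $l<s$, the timer started at $t_l$ ticks $\tau_j$ times before $t_{l+1}$. At each tick her size exceeds $h_j>1$. By (3),
$$u_i^{t_{l+1}}\ge e^{\tau_jh_j/n}u_i^{t_l}=h_{j+1}u_i^{t_l}.$$
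Hence $c_i(g_{t_l})\le h_{j+1}u_i^{t_l}/n\le u_i^{t_{l+1}}/n$. The numbers $u_i^{t_l}$ at least double with each step in $l$. So all but the last chore of tier $j$ cost at most $2u_i^m/n$ in total.

Sum this over the $k+1$ tiers. The only other chore that remains is the last one of tier $0$, which costs at most $h_1u_i^m/n$. ∎

*Proof of Theorem 4.3.* The rule is well defined by Lemmas 4.4 and 4.5. A reserve agent holds at most one chore of positive cost and may remove it. Fix a working agent $i$. Cases 1 and 2 cost her nothing.

*Tiny chores.* With predictions, Lemma 4.2 and $u_i^0\le\mu_i$ bound her cost from case 4 by
$$\frac2\nu c_i(G)+\frac{2n}\nu u_i^0\le\frac4\gamma\mu_i .$$
Without predictions, this cost is at most $m\,w_i^m/X_0\le\mu_i$.

*Small chores.* Fix a small range $(\sigma',\sigma]$ and one of its counters $(i,l)$. Let $\xi_t$ be the change in this counter at time $t$. By Lemma 4.1, $\sum_{t\ge s}\xi_t\le2nD/\nu\le2D/\gamma$ for every $s$. Setting $w_i^0:=0$ and summing by parts gives
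$$\sum_tw_i^t\xi_t=\sum_s(w_i^s-w_i^{s-1})\sum_{t\ge s}\xi_t\le\frac{2D}\gamma w_i^m .$$
When the counter is presented, $\xi_t=\mathbf 1[\text{selected}]-1/\nu$ and $c_i(g_t)\le\sigma2^{-l}w_i^t\le2c_i(g_t)$. At other times $\xi_t=0$. Multiplying the display by $\sigma2^{-l}$ yields
$$\sum_{t:\ \text{selected}}c_i(g_t)\le\frac2\nu\sum_{t:\ \text{presented}}c_i(g_t)+\sigma2^{-l}\,\frac{2D}\gamma w_i^m .$$

Each chore presents at most one counter of agent $i$. Summing over her counters, her cost from case 3 is at most
$$\frac2\gamma\mu_i+\frac{4w_i^m}\gamma\sum_{\text{small ranges}}\sigma D .$$
For the range $(1/X_j,1/X_{j+1}]$, we have $D\le1+\log_2X_j\le3X_{j+1}$, so $\sigma D\le3$. For the range $(1/X_J,h_0]$, (4) and $X_J\le L$ give $\sigma D=O((\ln L)^2)$. By (2), case 3 costs her $O((\ln L)^2)\mu_i$.

*The total.* Remove the at most $k$ chores specified in Lemma 4.6. By (2) and (4), her remaining cost is at most
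$$\left(\frac{(1+1/n)L}{1-\varepsilon}+O\big((\ln L)^2\big)\right)\mu_i ,$$
where the hidden constant depends only on $k,r,\varepsilon$. Since $1/(1-\varepsilon)\le1+4\varepsilon/3$ and $L\to\infty$, this is at most $(1+2\varepsilon)L\mu_i$ for large $n$.

Every estimate holds for each admissible cost sequence, and hence against adaptive adversaries. ∎

**Corollary 4.7.** *Fix integers $k,r\ge1$ and let $n\to\infty$. Against adaptive adversaries, the optimal PROP$k$ factor for chores is as follows.*

*(i) With MIV predictions and an unrestricted horizon, it is*
$$(1+o(1))\,\ln^{(k)}\min\{n,\ln(n\eta)\},$$
*uniformly for $1\le\eta\le\exp^{(r)}(n)$. For exact predictions, this is $(1+o(1))\ln^{(k+1)}n$.*

*(ii) Without predictions and with $m$ chores, it is $(1+o(1))\ln^{(k)}n$, uniformly for $n\ln n\le m\le\exp^{(r)}(n)$, whether or not $m$ is known.*

*Proof.* Fix $\varepsilon$. For large $n$, the hypotheses of Theorems 3.1 and 4.3 hold, and $n\ln n\ge2q^{k-1}n+1$. The optimal factor therefore lies between $(1-2\varepsilon)L$ and $(1+2\varepsilon)L$. Since $\varepsilon$ is arbitrary, both statements follow. ∎

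**Remark 4.8.** Suppose predictions are exact and positive. (An agent with $p_i=0$ can take every chore.) Lemma 4.2 with $\nu=n$ and $z_i=c_i(g_t)/p_i$ gives $c_i(A_i)\le2\mu_i+2p_i$. The maximin share, which is the least possible cost of the costliest bundle in an $n$-partition, is at least $\max\{\mu_i,p_i\}$. This allocation is therefore $4$-MMS. The unbounded PROP$k$ factor comes from chores much larger than the proportional share.

## 5 Conclusion

MIV predictions give a constant PROP1 factor for goods, but the best factor for chores is asymptotically $\ln\ln n$. Each additional removed chore takes one more logarithm. Without predictions, on horizons from $n\ln n$ to any tower of fixed height, the same hierarchy starts from $\ln n$. These statements are asymptotic and do not identify the best factors for small $n$.

Two questions remain. Corollary 3.4 shows that a constant factor needs about $\log^*n$ removed chores, while our upper bound treats only fixed $k$. Do $O(\log^*n)$ removals suffice with exact predictions? Our adversary also needs to see the recipients. Can a randomized algorithm obtain a constant PROP1 factor for chores with high probability against a non-adaptive adversary?

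## A Omitted Proofs from Section 4

### A.1 The Greedy Counter Rule

*Proof of Lemma 4.1.* Write $x(S)$ for the sum of the counters in a set $S$, and let $f(s):=s(Q-s)/\nu$. We show by induction that $x(S)\le f(|S|)$ for all $S$. This holds initially.

Suppose the set $E$ is presented and counter $v$ is selected. If $v\notin S$, then $x(S)$ does not increase. If $v\in S$, let $s:=|S|$ and $y:=|E\setminus S|$. The step increases $x(S)$ by exactly $y/\nu$.

Before the step, every counter in $E\setminus S$ is at least as large as $v$. The induction hypothesis gives
$$
\begin{aligned}
(y+1)\,x(S)&\le x(S\cup E)+y\,x(S\setminus\{v\})\\
&\le f(s+y)+y\,f(s-1)=(y+1)\left(f(s)-\frac y\nu\right).
\end{aligned}
$$
So the bound for $S$ still holds after the step.

The counters always sum to zero. Applying the bound to a singleton and to its complement shows that each counter has absolute value at most $(Q-1)/\nu$. ∎

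### A.2 The Reciprocal Potential for Chores

*Proof of Lemma 4.2.* Let $\rho:=2/\nu\le1$. Let $s_i$ be the right side minus the left side of the claimed inequality. We maintain $s_i>0$ for all $i$, together with
$$\Psi:=\sum_{i=1}^n\frac1{s_i}\le\frac\nu2 .$$
Both conditions hold initially, when $s_i=2n/\nu$.

A presented agent's slack becomes $s_i-(1-\rho)z_i$ if she is selected, and $s_i+\rho z_i$ otherwise. For each presented agent, set
$$\pi_i:=\rho\max\left\{0,\;1-\frac{(1-\rho)z_i}{s_i}\right\}.$$
These numbers sum to at least $\rho(\nu-\Psi)\ge1$. If $\pi_i>0$, then selecting $i$ keeps her slack positive, and
$$\frac{\pi_i}{s_i-(1-\rho)z_i}+\frac{1-\pi_i}{s_i+\rho z_i}=\frac\rho{s_i}+\frac{1-\rho}{s_i}=\frac1{s_i}.$$

Imagine selecting agent $i$ with probability $\pi_i/\sum_j\pi_j\le\pi_i$. Her term in $\Psi$ is at least as large when she is selected as when she is not, so the identity shows that its expectation does not increase. The term of an agent who is not presented, or has $\pi_i=0$, does not increase either.

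Thus some presented agent with $\pi_i>0$ can be selected without increasing $\Psi$. The rule selects the first such agent. ∎
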